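# Predictive information determines the size of Markov abstractions of tame hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polynomial, how many states a labeled Markov chain needs in order to reproduce the output law of a *tame* hybrid system. Such a system has semialgebraic regions, an output that reveals the active mode, polynomial modes whose compositions have bounded degree, and a uniform initial state on a semialgebraic set. Piecewise affine systems with observed modes are the main example. At horizon $k$ and total variation error $\varepsilon$, the logarithm of the optimal size lies between a quantile of the past–future information of the output and a constant multiple of a nearby quantile, up to $\mathcal O(\log(k/\varepsilon))$. No stability, hyperbolicity or stationarity is assumed. The same bounds hold for the Cantor-Kantorovich metric, with the horizon set by the discount. For polyhedral systems in dimension $d$ the multiple is at most $2d^2+2d+1$, and it must grow at least linearly with $d$. As a consequence, every tame system with an invariant initial measure has abstractions of size $e^{o(k)}$, whatever its entropy. We also exhibit a system that has abstractions of polynomial size, while all its adaptive memory abstractions of the same accuracy are superpolynomially large.

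## I. Introduction

Abstraction techniques replace a continuous system by a finite model on which verification can be carried out [2]. Their main cost is the number of states. Banse, Romao, Abate and Jungers [1] reduce this cost by building a labeled Markov chain from windows of outputs, and by lengthening the windows greedily under a Cantor-Kantorovich metric. This raises two questions. How small can an accurate Markov abstraction of a given system be? And can adaptive memory reach that size?

Later work gives error bounds for memory-dependent abstractions of stochastic systems [4] and studies the metric itself [3]. Delimpaltadakis and Gleizer [5] prove rate-distortion lower bounds for nondeterministic abstractions under a Euclidean distortion, and show that they are tight on some systems. Feng and Meng [9] study the memory needed to generate a given hidden Markov process. To our knowledge, no result characterises the optimal size of a Markov abstraction, system by system, over a general class of hybrid dynamics.

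A natural candidate is the *predictive information*, or excess entropy, which is the information that past outputs carry about future ones [6], [7]. It is classical that a model with $N$ states transmits at most $\log N$ nats from its past to its future. The converse fails for general processes. Sharan et al. [8] show that small predictive information allows prediction from a short window, but their error is an average per symbol, and the number of windows is exponential in the information. For a single pair of random variables, converses are known under geometric assumptions. Jain and Zhang [10] bound one-way communication by mutual information times VC dimension, and Li and El Gamal [11] bound common information for log-concave densities. Our packing step is close in spirit to [10]. An abstraction, however, must separate past from future at every time, and these separations must fit together into one Markov chain.

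**Contributions** We prove the converse for tame systems (Theorem 2). With an elementary lower bound, it shows that the size–accuracy curve of the best abstraction is the tail distribution of the predictive information, up to a polynomial change in the size (Corollary 1). The proof uses a cell decomposition that can be refined at each step, stays finite-dimensional, and has only polynomially many cells per output word. We deduce subexponential abstractions for tame systems with asymptotically mean stationary output, and polynomial ones for quantised linear systems with bounded state space and bounded densities. We show that adaptive memory cannot attain these bounds, and that the assumption of observed modes cannot be dropped. Our results concern size: we do not claim an efficient construction.

**Outline** Section II gives the background. Section III states the two bounds and proves the lower one. Section IV constructs the abstraction. Section V gives applications and counterexamples, and Section VI concludes. The longer proofs are in the appendices.

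**Notations** We write $Y_{a:b}=Y_a\dots Y_{b-1}$ and $x_+=\max\{x,0\}$. Logarithms are natural. The letter $C$ denotes constants that may change from line to line. In Sections III and IV and Appendix B they depend only on $d$, $|A|$ and the integer $D$ of Definition 1.

## II. Preliminaries

### A. Dynamical systems

A dynamical system $\Sigma=(X,A,f,h)$, with $X\subseteq\mathbb R^d$, a finite alphabet $A$ and an initial measure $\lambda$, generates
$$x_{t+1}=f(x_t),\qquad Y_t=h(x_t),\qquad x_0\sim\lambda .$$
The map $f$ need not be invertible. For a word $v$, let $p_t(v)=\mathbb P(Y_{t:t+|v|}=v)$ and $p=p_0$. The empty word has probability one. The behaviour $B(\Sigma,\lambda)$ is the set of words with $p(v)>0$.

**Definition 1 (Tame system).** The system is *tame* if there is an integer $D$ such that the following hold.

1. The regions $X_a=h^{-1}(a)$ are Boolean combinations of sign conditions on polynomials $g_1,\dots,g_D$ of degree at most $D$.
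2. On $X_a$, the map $f$ agrees with a polynomial map $f_a$. All compositions $f_{a_j}\circ\dots\circ f_{a_1}$ have degree at most $D$.
3. We have $x_0=\iota(\omega)$, where $\iota$ is affine and $\omega$ is uniform on a set $\Omega\subseteq[0,1]^d$ of positive volume. The set $\Omega$ is also defined by $D$ polynomials of degree at most $D$.

The system is *polyhedral* if all these polynomials and maps are affine. $\square$

The regions need not be convex or connected. The Lorentz example of [1] is polyhedral. Periodic event-triggered linear loops with quadratic triggering conditions, observed through their inter-sample times [12], satisfy conditions 1 and 2. So do switched triangular systems with observed modes of the form $x_i^+=c_ix_i+P_i(x_1,\dots,x_{i-1})$, with $P_i$ polynomial and semialgebraic regions.

Condition 2 requires the output to determine the mode. If one is interested in a function of this output, all upper bounds below still apply after relabeling the chain.

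### B. Labeled Markov chains

A labeled Markov chain $\Gamma=(S,A,\tau,\mu,l)$ has a finite state set $S$, a transition matrix $\tau$, an initial law $\mu$ and a labeling $l:S\to A$. Let $q(w)$ be the probability that its output starts with $w$, and let $B(\Gamma)=\{w:q(w)>0\}$. We measure accuracy by
$$\mathsf{TV}_k(\Sigma,\Gamma)=\sum_{w\in A^k}(p(w)-q(w))_+,\qquad \mathsf{CK}_\theta(\Sigma,\Gamma)=(1-\theta)\sum_{k\ge1}\theta^{k-1}\,\mathsf{TV}_k(\Sigma,\Gamma),$$
where $\theta\in(0,1)$. The first quantity is nondecreasing in $k$, and it bounds the error on every specification of horizon $k$. The second is the Cantor-Kantorovich metric with discount $\theta$ [3]; the metric of [1] is the case $\theta=1/2$. Its effective horizon is $T=1/(1-\theta)$.

Let $N_k(\varepsilon)$ and $N_\theta(\varepsilon)$ be the least number of states of any chain with $\mathsf{TV}_k\le\varepsilon$ and $\mathsf{CK}_\theta\le\varepsilon$, respectively.

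### C. Predictive information

**Definition 2.** The *predictive information* at horizon $k$ is the random variable
$$I_k=\max_{0\le t<k}\ \log\frac{p(Y_{0:k})}{p(Y_{0:t})\,p_t(Y_{t:k})}.$$
Its tail and its quantiles are
$$\Psi_k(R)=\mathbb P(I_k>R),\qquad I_k^\varepsilon=\min\{R\ge0:\Psi_k(R)\le\varepsilon\}.$$
We define $\Psi_\theta=(1-\theta)\sum_{k\ge1}\theta^{k-1}\Psi_k$, and define $I_\theta^\varepsilon$ from $\Psi_\theta$ in the same way. $\square$

The term of index $t$ has as its mean the mutual information between $Y_{0:t}$ and $Y_{t:k}$. The term of index $0$ vanishes, so $I_k\ge0$.

**Lemma 1.** For $0\le t<k$, let $r_t$ and $r'_t$ be any probability distributions on $A^t$ and $A^{k-t}$. For $\eta\in(0,1)$, with probability at least $1-2\eta$,
$$I_k\le \max_{0\le t<k}\log\frac{p(Y_{0:k})}{r_t(Y_{0:t})\,r'_t(Y_{t:k})}+2\log\frac k\eta .$$

*Proof.* The words $u\in A^t$ with $p(u)<(\eta/k)r_t(u)$ have total probability at most $\eta/k$. The same holds for $p_t$ and $r'_t$. Take the union of these $2k$ events. $\blacksquare$

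## III. The size of an optimal abstraction

We start with the lower bound. It is a one-shot form of the classical bottleneck inequality, and it needs no assumption on the system.

**Theorem 1.** If $\Gamma$ has $N$ states, then for all $k\ge1$ and $\eta\in(0,1)$,
$$\mathsf{TV}_k(\Sigma,\Gamma)\ \ge\ \Psi_k\big(\log(Nk^2/\eta^3)\big)-3\eta .$$

*Proof.* Let $q_s$ be the output law of $\Gamma$ started at $s$, and let $r'=N^{-1}\sum_sq_s$. Conditioning on the state at time $|u|$ gives $q(uv)\le Nq(u)r'(v)$. The set $E=\{w\in A^k:q(w)<\eta p(w)\}$ satisfies $p(E)\le \mathsf{TV}_k+q(E)\le\mathsf{TV}_k+\eta$. Outside $E$ we have $p(uv)\le(N/\eta)\,q(u)r'(v)$ for every splitting of the word. Apply Lemma 1 with $r_t=q$ and $r'_t=r'$. $\blacksquare$

Our main result is that tame systems attain this bound, with the same tail $\Psi_k$, after a polynomial increase in size.

**Theorem 2.** Let the system be tame. There are constants $n$ and $C$, depending only on $d$, $D$ and $|A|$, with the following property. For all $K\ge1$, $R\ge0$ and $\eta\in(0,1)$, there is a labeled Markov chain $\Gamma$ with at most
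$$CK^C\big(e^R/\eta^2\big)^{n+1}$$
states such that $B(\Sigma,\lambda)\subseteq B(\Gamma)$ and
$$\mathsf{TV}_k(\Sigma,\Gamma)\le\Psi_k(R)+\eta\qquad\text{for all }k=1,\dots,K.$$
For polyhedral systems one can take $n=2d(d+1)$.

The constants do not depend on the coefficients of the system. In particular, they do not depend on expansion rates, spectral gaps or the angles between boundaries.

**Corollary 1.** For a tame system, all $k\ge1$, $\theta\in(0,1)$ and $\varepsilon\in(0,1/2)$,
$$I_k^{2\varepsilon}-C\log\frac k\varepsilon\ \le\ \log N_k(\varepsilon)\ \le\ (n+1)\,I_k^{\varepsilon/2}+C\log\frac k\varepsilon ,$$
$$I_\theta^{2\varepsilon}-C\log\frac T\varepsilon\ \le\ \log N_\theta(\varepsilon)\ \le\ (n+1)\,I_\theta^{\varepsilon/2}+C\log\frac T\varepsilon .$$
In particular, $N_k(\varepsilon)$ is bounded by a polynomial in $k/\varepsilon$ if and only if $I_k^\varepsilon=\mathcal O(\log(k/\varepsilon))$. Also, $N_k(\varepsilon)=e^{o(k)}$ for every $\varepsilon>0$ if and only if $I_k/k\to0$ in probability.

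*Proof.* For the first line, use Theorem 1 with $\eta=\varepsilon/3$, and Theorem 2 with $K=k$ and $\eta=\varepsilon/2$.

For the second line, take $\eta=\varepsilon/4$ and $K=\lceil T\log(1/\eta)\rceil$. The horizons $k>K$ have total weight $\theta^K\le\eta$. Averaging Theorem 1 over $k\le K$ gives $\mathsf{CK}_\theta\ge\Psi_\theta(\log(NK^2/\eta^3))-4\eta$. Averaging Theorem 2 gives $\mathsf{CK}_\theta\le\Psi_\theta(R)+2\eta$.

The two equivalences follow from the first line. $\blacksquare$

**Remark 1.** For a fixed discount, storing all output prefixes already gives a chain with $\varepsilon^{-\mathcal O(T\log|A|)}$ states. The second line is therefore informative when $\theta$ is close to one, that is, when the metric sees long trajectories. $\square$

## IV. A procedure to construct near-optimal abstractions

We first cut the output cylinders into *pieces* that are described by boundedly many real numbers. We then merge the pieces that predict almost the same future. The transition probabilities are the conditional probabilities between the merged classes, as in [1], but the partition now depends on time.

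### A. Recorders

The set of initial states that produce a given word is defined by more and more inequalities as the word grows. The following device subdivides this set as the inequalities arrive.

**Definition 3 (Recorder).** Let $\varphi$ be a semialgebraic map from $\mathbb R^d\times\mathbb R^\ell$ to a finite set. We call $b\in\mathbb R^\ell$ a *query*. A *recorder* for $\varphi$, of dimension $n_0$, consists of:

- a set of *memories* $\mathcal M$, the product of a finite set and $\mathbb R^{n_0}$;
- a semialgebraic family of *cells* $\mathcal C(m)\subseteq\mathbb R^d$, and a memory $m_\emptyset$ with $\mathcal C(m_\emptyset)=\mathbb R^d$;
- a finite set $E$ of *moves* and a semialgebraic *update* $U:\mathcal M\times\mathbb R^\ell\times E\to\mathcal M$.

They must satisfy two conditions.

**(R1)** For all $m$ and $b$, the cells $\mathcal C(U(m,b,e))$, $e\in E$, are disjoint subsets of $\mathcal C(m)$ that cover it up to a null set. The map $\varphi(\cdot,b)$ is constant on each of them.

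**(R2)** There are an integer $\nu$ and semialgebraic maps $\Phi_1,\dots,\Phi_\nu$ with the following property. Every memory obtained from $m$ by zero or more updates, with queries from a nonempty list $b_1,\dots,b_j$, equals $\Phi_i(m,b_{j_1},\dots,b_{j_\nu})$ for some indices $i,j_1,\dots,j_\nu$. $\square$

**Lemma 2.** Every such $\varphi$ has a recorder. If $\varphi(\omega,b)$ is the sign of the affine function $b$ at $\omega$, there is one of dimension $d(d+1)$.

This is an online version of vertical decomposition [13]. It is proved in Appendix A.

### B. Pieces

Fix a recorder for the signs of polynomials of degree at most $D^3$, or of affine functions in the polyhedral case. Starting from $m_\emptyset$, query the polynomials that define $\Omega$, and keep the cells inside $\Omega$. On these cells $x_0=\iota(\omega)$.

Suppose that $x_t=F(\omega)$ on a cell. Query $g_1\circ F,\dots,g_D\circ F$ in turn. On each resulting cell, $Y_t$ equals a constant $a$, and so $x_{t+1}=f_a\circ F(\omega)$ there. The cells of positive volume obtained after the queries of time $t$ are the *pieces of time $t$*.

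These pieces form a finite partition of $\Omega$ up to a null set, and the partitions are nested. Let $S_t$ be the piece of time $t$ that contains $\omega$. It determines $S_0,\dots,S_{t-1}$ and $Y_0,\dots,Y_t$. We use two further properties.

First, a piece of time $t$ is described by its memory $m$ and by the map $F$ with $x_t=F(\omega)$. The pair $(m,F)$ ranges over the product of a finite set and $\mathbb R^n$, where $n=n_0+d\binom{d+D}{d}$. In the polyhedral case $F$ is affine and $n=2d(d+1)$.

Second, the word $Y_{0:t+1}$ determines all queries made up to time $t$, and distinct pieces have distinct memories. By (R2), for $t<K$ each word corresponds to at most
$$J=\nu\big(D(K+1)\big)^\nu\le CK^C$$
pieces.

Set $M=2KJe^R/\eta$. For $0\le t<k\le K$, let $G_t^k$ be the event that
$$\operatorname{vol}(S_{k-1})\le M\,\operatorname{vol}(S_j)\,p_{j+1}(Y_{j+1:k})\qquad\text{for all }j=t,\dots,k-1.\tag{1}$$
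Then $G^k_0\subseteq G^k_1\subseteq\dots\subseteq G^k_{k-1}$, and the last event is certain. For a piece $s$ of time $t$ and $v\in A^{k-1-t}$, define
$$\gamma_s^k(v)=\mathbb P\big(Y_{t+1:k}=v,\ G_t^k\ \big|\ S_t=s\big).$$
This is the law of the future, restricted to trajectories that carry little information at all remaining times. Imposing (1) at all remaining times, and not only at time $t$, is what allows us to pay the error $\Psi_k(R)$ once rather than $k$ times.

**Lemma 3.** For every $t<K$ and $\delta\in(0,1)$, the pieces of time $t$ can be divided into at most $CK^C(M/\delta)^{n+1}$ classes, such that any two pieces $s,s'$ in one class have the same label $Y_t$ and satisfy
$$\max_{t<k\le K}\ \sum_v|\gamma_s^k(v)-\gamma_{s'}^k(v)|\le\delta .$$

The proof is in Appendix B.

### C. Proof of Theorem 2

Apply Lemma 3 with $\delta=\eta/(2K)$, and let $Z_t$ be the class of $S_t$. The chain $\Gamma$ has a state $(t,z)$ for each $t<K$ and each nonempty class $z$ of time $t$. This state carries the label of $z$. We set
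$$\mu_{(0,z)}=\mathbb P(Z_0=z),\qquad \tau_{(t,z),(t+1,z')}=\mathbb P(Z_{t+1}=z'\mid Z_t=z).$$
After time $K-1$, the chain moves uniformly among $|A|$ extra states, one for each label.

Since $M/\delta=4K^2Je^R/\eta^2$, the number of states is as claimed. A sequence of classes of positive probability has positive transition probabilities, so $B(\Sigma,\lambda)\subseteq B(\Gamma)$. It remains to bound the error. Fix $k\le K$ and drop the superscript $k$.

*Step 1: the event $G_0$ is likely.* Each word corresponds to at most $J$ pieces. Hence, for each $j<k$, the event
$$\frac{\operatorname{vol}(S_j)}{\operatorname{vol}(\Omega)}<\frac{\eta}{2KJ}\,p(Y_{0:j+1})$$
has probability at most $\eta/(2K)$. Suppose that none of these events occurs and that $I_k\le R$. Then, for $j\le k-2$,
$$\frac{\operatorname{vol}(S_{k-1})}{\operatorname{vol}(\Omega)}\le p(Y_{0:k})\le e^Rp(Y_{0:j+1})\,p_{j+1}(Y_{j+1:k})\le M\frac{\operatorname{vol}(S_j)}{\operatorname{vol}(\Omega)}\,p_{j+1}(Y_{j+1:k}).$$
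For $j=k-1$, inequality (1) is trivial. Therefore
$$\mathbb P(G_0^c)\le\Psi_k(R)+\eta/2.\tag{2}$$

*Step 2: merging errors add up.* For a class $z$ of time $t$, let $q_z(v)$ be the probability that the chain, started at $(t,z)$, outputs $v$ at times $t+1,\dots,k-1$. Define
$$e_t=\mathbb E\sum_v\big(\gamma_{S_t}(v)-q_{Z_t}(v)\big)_+ .$$
Then $e_{k-1}=0$. For $t\le k-2$, let $\bar\gamma_z=\mathbb E[\gamma_{S_t}\mid Z_t=z]$. By Lemma 3,
$$e_t\le\delta+\mathbb E\sum_v\big(\bar\gamma_{Z_t}(v)-q_{Z_t}(v)\big)_+ .\tag{3}$$
Write $v=av'$ with $a\in A$. Since $G_t\subseteq G_{t+1}$, and $S_{t+1}$ determines $Z_t$ and $Y_{t+1}$,
$$\bar\gamma_z(av')\le\mathbb E\big[\mathbf 1_{\{Y_{t+1}=a\}}\,\gamma_{S_{t+1}}(v')\ \big|\ Z_t=z\big].$$
By the definition of $\tau$,
$$q_z(av')=\mathbb E\big[\mathbf 1_{\{Y_{t+1}=a\}}\,q_{Z_{t+1}}(v')\ \big|\ Z_t=z\big].$$
The positive part is convex and nondecreasing, so the last term of (3) is at most $e_{t+1}$. Hence $e_0\le K\delta=\eta/2$.

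*Step 3: conclusion.* We have
$$\mathbb P(Y_{0:k}=av,\,G_0)=\mathbb E[\mathbf 1_{\{Y_0=a\}}\gamma_{S_0}(v)],\qquad q(av)=\mathbb E[\mathbf 1_{\{Y_0=a\}}q_{Z_0}(v)].$$
By convexity and (2),
$$\mathsf{TV}_k\le\mathbb P(G_0^c)+\sum_{w\in A^k}\big(\mathbb P(Y_{0:k}=w,\,G_0)-q(w)\big)_+\le\mathbb P(G_0^c)+e_0\le\Psi_k(R)+\eta.\qquad\blacksquare$$

**Remark 2.** This construction uses the model, but a chain of the same size can be found from output traces alone. Rounding the parameters gives a set of $|A|^N(CNk/\eta)^{N(N+1)}$ chains that is $\eta$-dense, in $\mathsf{TV}_k$, among $N$-state chains. For $N\ge N_k(\varepsilon)$, the minimum distance estimate over this set [20, Ch. 6] has expected error $3\varepsilon+\mathcal O(\eta)$ from $\mathcal O(N^2\eta^{-2}\log(Nk|A|/\eta))$ independent traces. The search is exhaustive. $\square$

## V. Application: entropy, memory and dimension

### A. Entropy is not an obstruction

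The output is *asymptotically mean stationary* if the Cesàro averages of the laws of $(Y_{t+i})_{i\ge0}$ converge on every measurable set. This holds when $\lambda$ is invariant, or absolutely continuous with respect to an invariant probability measure.

**Corollary 2.** If a tame system has asymptotically mean stationary output, then $N_k(\varepsilon)=e^{o(k)}$ for every $\varepsilon>0$.

*Proof.* We use the ergodic and entropy theorems of Gray and Kieffer [19]. Almost surely, the block frequencies of the output converge to those of a stationary ergodic law, and $-\log p(Y_{0:j})=\mathsf hj+o(j)$, where $\mathsf h$ is the entropy rate of that law. Both the law and $\mathsf h$ may be random.

Enumerate as $r^{(1)},r^{(2)},\dots$ the finite-order Markov laws with uniform initial block and positive rational transition probabilities. Let $r=\sum_i2^{-i}r^{(i)}$. Fix a typical output and $\beta>0$. Some $r^{(i)}$ has cross-entropy rate $c\le\mathsf h+\beta$ against the limiting law.

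Up to a bounded term, $-\log r^{(i)}(Y_{t:k})$ is the difference of the values at $k$ and at $t$ of a Birkhoff sum that grows as $cj+o(j)$. Hence $-\log r(Y_{t:k})\le(k-t)(\mathsf h+\beta)+o(k)$, uniformly in $t<k$. It follows that
$$\max_{t<k}\log\frac{p(Y_{0:k})}{p(Y_{0:t})\,r(Y_{t:k})}\le\beta k+o(k).$$
Since $\beta$ is arbitrary, Lemma 1 gives $I_k/k\to0$ in probability. Corollary 1 concludes. $\blacksquare$

### B. Quantised linear systems

**Corollary 3.** Consider a polyhedral system with $X$ bounded and $f_a(x)=Lx+b_a$ for a common matrix $L$. Assume that the laws of the $x_t$ have densities bounded uniformly in $t$. Then, for $\varepsilon\in(0,1/2)$,
$$N_k(\varepsilon)\le(k/\varepsilon)^C,\qquad N_\theta(\varepsilon)\le(T/\varepsilon)^C,$$
where $C$ depends on the system.

*Proof.* Let $\mathcal B_j=\{w:|L^iw|\le1\text{ for }0\le i<j\}$. Let $\Lambda$ be the product of the moduli of the eigenvalues of $L$ outside the unit circle, with multiplicity. By the real Jordan form, $\operatorname{vol}(\mathcal B_j)$ equals $\Lambda^{-j}$ up to a factor $(2j)^C$.

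Let $[v]\subseteq X$ be the set of points whose output starts with $v$, and let $r(v)=\operatorname{vol}[v]/\operatorname{vol}X$. Two points of $[v]$ differ by an element of $\operatorname{diam}(X)\,\mathcal B_{|v|}$. Hence $p(Y_{0:k})\le(2k)^C\Lambda^{-k}$.

Fix $\eta\in(0,1/2)$ and put $\rho=\eta/(Ck)$. With probability at least $1-\eta$, the points $x_0,\dots,x_{k-1}$ are all farther than $\rho$ from the hyperplanes that define the regions. On this event, $[Y_{a:b}]\supseteq x_a+\rho\mathcal B_{b-a}$ for $0\le a<b\le k$. Thus $r(Y_{a:b})\ge(\eta/k)^C\Lambda^{-(b-a)}$.

Lemma 1 now gives $I_k^{3\eta}\le C\log(k/\eta)$, and Corollary 1 gives the first bound. The second follows from $N_\theta(\varepsilon)\le N_K(\varepsilon/2)$ with $K=\lceil T\log(2/\varepsilon)\rceil$. $\blacksquare$

After refining the output by the mode, this covers every toral automorphism, hyperbolic or not, with Lebesgue initial measure and any polyhedral output.

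### C. Adaptive memory is not optimal

Recall the adaptive memory abstractions of [1, Definition 1]. One chooses a finite set $W$ of output words on time windows $[-s,t]$, with $s,t\ge0$, whose cylinders have positive measure and partition $X$. The chain $\Gamma_W$ has these blocks as its states. Its initial law is given by $\lambda$, its transition probabilities are $\lambda(w\cap f^{-1}w')/\lambda(w)$, and a block is labeled by its letter at time $0$.

Consider the following system on $[0,1)^5$, with Lebesgue measure. The first two coordinates follow the baker's map
$$(\xi_1,\xi_2)\mapsto\big(2\xi_1-\lfloor2\xi_1\rfloor,\ (\xi_2+\lfloor2\xi_1\rfloor)/2\big).$$
The other three follow $(z,v,c)\mapsto(z+v\bmod1,\ v,\ c)$. The *colour* of a point is $+1$ if $c\ge1/2$ and $-1$ otherwise. The output consists of the digit $\lfloor2\xi_1\rfloor$, together with the colour if $z+v\ge1$ and a blank otherwise.

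This system is invertible, preserves $\lambda$, and satisfies the assumptions of Corollary 3. It therefore has abstractions of size $(k/\varepsilon)^C$.

**Proposition 1.** For this system there is $c_0>0$ such that every adaptive memory abstraction with $\mathsf{TV}_k(\Sigma,\Gamma_W)\le\varepsilon$ satisfies
$$|W|\ge c_0\exp\big(c_0\sqrt{\min\{k,1/\varepsilon\}}\big).$$

The proof is in Appendix C. For integer $T$, we have $\mathsf{CK}_\theta\ge\theta^{T-1}\mathsf{TV}_T\ge\mathsf{TV}_T/e$. Reaching $\mathsf{CK}_\theta\le1/T$ thus takes $e^{\Omega(\sqrt T)}$ states with adaptive memory, whereas polynomially many suffice for a general chain. The bound holds for every $W$, so it holds whichever metric drives the refinement algorithm of [1].

### D. The role of the assumptions

**Proposition 2.** For all $\ell\ge1$ and $m\ge4$ there is a polyhedral system in dimension $d=3\ell+2$, with $D$ and $|A|$ independent of $m$, such that for $k=2m$ and all $\eta\in(0,1/2)$,
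$$I_k^{2\eta}\le m\log2+2\log\frac k\eta,\qquad N_k(1/4)\ge\frac{2^{\ell m/2}}{50\,(16\ell)^{\ell/2}} .$$
The same dynamics has a coarser polyhedral output, which does not reveal the mode, for which the lower bound on $N_k(1/4)$ still holds and $I_k^{2\eta}\le4\log2+2\log(k/\eta)$.

The proof is in Appendix D. Let $m\to\infty$, and recall that the constants of Corollary 1 are uniform in the coefficients. The first statement shows that the factor $n+1$ cannot be replaced by anything smaller than $(d-2)/6$ in these dimensions. The second shows that no such uniform bound holds when the mode is hidden, already in dimension five.

## VI. Conclusions

For tame systems, the predictive information of the output determines the size of the best Markov abstraction up to a polynomial. Positive entropy alone does not force exponential size, and adaptive memory can miss the optimum by a superpolynomial factor.

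Several questions remain open. For polyhedral systems, the best factor in front of the information is between linear and quadratic in $d$, and our exponent of the horizon is exponential in $d$. We do not know whether a near-optimal chain can be learned from traces in time polynomial in its size. Control inputs, continuous process noise and compositions of unbounded degree are not covered.

## Appendix A. Proof of Lemma 2

We use the fact that sets defined by first-order formulas from semialgebraic sets are semialgebraic.

*General case.* We prove by induction on $d$ that every $\varphi$ has a recorder of a special form. Its memory consists of a finite control and finitely many registers, each holding a point of $\mathbb R^\ell$. An update only changes the control and copies the query or old register contents into registers. Condition (R2) then holds, with one map $\Phi_i$ for each final control value and each pattern of origins of the registers.

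For $d=0$, take one memory and one move. For $d\ge1$, write $\omega=(\omega',z)$. By uniform finiteness in semialgebraic families, the function $z\mapsto\varphi((\omega',z),b)$ has at most $r$ maximal intervals of constancy, with $r$ independent of $(\omega',b)$. Single points count as intervals. Call them $L_1(\omega',b),\dots,L_r(\omega',b)$ from left to right, padding with empty sets, and let $L_0=\mathbb R$.

Among any three intervals, two have the same intersection as all three. Indeed, write each as the intersection of an up-set and a down-set, and keep one with the smallest up-set and one with the smallest down-set.

Define $\varphi'(\omega',(b_1,b_2,b_3))$ to be the finite table that lists, for each triple $(i_1,i_2,i_3)$:

- the first pair among $L_{i_1}(\omega',b_1)$, $L_{i_2}(\omega',b_2)$, $L_{i_3}(\omega',b_3)$ that has the same intersection as all three;
- the value of $\varphi((\omega',\cdot),b_3)$ on $L_{i_3}(\omega',b_3)$, if $i_3\ge1$ and this interval is nonempty.

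The map $\varphi'$ is semialgebraic. By induction it has a recorder $(\mathcal C',U')$ of the special form. Our memories are the tuples $(m';b_1,i_1;b_2,i_2)$, with cell
$$\{(\omega',z):\ \omega'\in\mathcal C'(m'),\ z\in L_{i_1}(\omega',b_1)\cap L_{i_2}(\omega',b_2)\}.$$
The initial memory has $m'=m'_\emptyset$ and $i_1=i_2=0$.

A move is a pair $(e',i_3)$ with $1\le i_3\le r$. On query $b$, replace $m'$ by $m''=U'(m',(b_1,b_2,b),e')$. The table is constant on $\mathcal C'(m'')$. Among $(b_1,i_1)$, $(b_2,i_2)$ and $(b,i_3)$, keep the two that the table designates, or the first two if $\mathcal C'(m'')$ is empty. This update is semialgebraic.

The new cell is the part of the old cell where $\omega'\in\mathcal C'(m'')$ and $z\in L_{i_3}(\omega',b)$. These parts partition the old cell, and the table shows that $\varphi(\cdot,b)$ is constant on each. So (R1) holds. Each register of $m'$ is a triple of registers of the original kind, and the update only copies. This completes the induction.

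*Affine case.* For each level $j=1,\dots,d$, store two bounds $\alpha_j$ and $\beta_j$. Each is an affine function of $(\omega_1,\dots,\omega_{j-1})$ or is infinite. The cell is $\{\omega:\alpha_j<\omega_j<\beta_j\text{ for all }j\}$. This uses $\sum_j2j=d(d+1)$ real numbers.

A query at level $0$ is constant and needs no action. At level $j\ge1$, a query that does not depend on $\omega_j$ is passed to level $j-1$. Otherwise its sign is determined by comparing $\omega_j$ with an affine function $g(\omega_1,\dots,\omega_{j-1})$, and the move chooses a side.

On the side $\omega_j>g$, pass the query $g-\alpha_j$ to level $j-1$, or a constant query if $\alpha_j=-\infty$. On each resulting cell, one of $g$ and $\alpha_j$ is everywhere at least the other; store it as the new $\alpha_j$. The side $\omega_j<g$ is symmetric. Unused moves lead to a fixed memory with an empty cell. This gives (R1).

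A bound stored at level $j$ is an initial bound, a fixed constant, or a function of one query received at that level. A query at level $j-1$ is a function of one query and at most one bound of level $j$. By downward induction, every query and every bound at level $j$ is one of finitely many semialgebraic expressions in the initial memory and at most $2^{d-j}$ original queries. This gives (R2). $\blacksquare$

## Appendix B. Proof of Lemma 3

We use two published results. Here *definable* means definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [17] and contains all semialgebraic sets.

**(F1)** The volume of the members of a semialgebraic family of subsets of $[0,1]^d$ is a polynomial in globally subanalytic functions of the parameter and their logarithms [15], [16, Theorem 1.3]. In particular, it is definable.

**(F2)** For a definable family of subsets of $\mathbb R^n$ there is a constant $C$ such that any $H\ge1$ members of the family produce at most $CH^n$ membership patterns [18, Theorem 1.1, applied to the dual formula].

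Finitely many families can be merged into one, so (F2) applies to a finite list of families. By (F1), the function $V(m)=\operatorname{vol}(\mathcal C(m)\cap[0,1]^d)$ is definable.

It suffices to treat the pieces of time $t$ that have a given label $a$. For $k=t+1$ all $\gamma^k_s$ equal one, so we assume $t\le K-2$ and consider only $k\ge t+2$.

*Step 1: codes.* Fix $k$ and $v=v_1\dots v_{k-1-t}$, and let $s$ be a piece with description $(m,F)$. A *descendant of $s$ along $v$* is a piece of time $k-1$, contained in $s$, on which $Y_{t+1:k}=v$. The queries that lead to these descendants are
$$\big(g_l\circ f_{v_{i-1}}\circ\dots\circ f_{v_1}\circ f_a\big)\circ F,\qquad 1\le i\le k-1-t,\quad 1\le l\le D .$$
The polynomials in parentheses have degree at most $D^2$ and do not depend on $s$.

A *code* is a tuple $c=(i,j_1,\dots,j_\nu)$ as in (R2) for this list of queries. There are at most $J$ codes. Let $m_c(s)$ be the memory that $c$ designates. Every memory met along $v$, including $m$, is of this form. To each descendant we assign the first code that gives its memory. Distinct descendants get distinct codes.

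If $c$ is assigned to a descendant $\sigma$ on which $G_t^k$ holds, set
$$w_s(k,v,c)=\frac{\operatorname{vol}(\sigma)}{M\operatorname{vol}(s)\,p_{t+1}(v)} .$$
Otherwise set $w_s(k,v,c)=0$. By (1) with $j=t$, we have $0\le w_s\le1$. Moreover,
$$\gamma_s^k(v)=Mp_{t+1}(v)\sum_cw_s(k,v,c).\tag{4}$$

*Step 2: tests.* A *test* is a tuple $(k,v,c,u)$ with $u\in[0,1]$. A piece $s$ *passes* it if $w_s(k,v,c)>u$. For a fixed test, consider the following statements about $s$. Here $c_1,c_2$ range over the codes, $b$ over the queries along $v$, and $e$ over the moves.

1. $m_{c_1}(s)=m_{c_2}(s)$.
2. $m_{c_2}(s)=U(m_{c_1}(s),b,e)$.
3. The query $b$ has a prescribed sign on $\mathcal C(m_{c_1}(s))$.
4. $V(m_{c_1}(s))\le\kappa\,V(m_{c_2}(s))$, where $\kappa$ is $0$, or $uMp_{t+1}(v)$, or $Mp_{j+1}(v_{j+1-t}\dots v_{k-1-t})$ for some $j\in\{t,\dots,k-1\}$.

There are at most $H=CJ^2K$ such statements. Each involves at most $2\nu+1$ queries. It is therefore an instance of one of finitely many definable relations in $(m,F)$, whose parameters are $\kappa$ and the coefficients of the polynomials in parentheses above. The list of relations depends only on $d$ and $D$.

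These statements determine whether $s$ passes the test. Indeed, statement 2 lets us follow every sequence of moves in terms of codes. Statement 3, together with statement 4 for $\kappa=0$, identifies the sequences that end in a descendant along $v$. Statement 1 gives the code assigned to that descendant. Statement 4 then decides (1) and the inequality $w_s>u$.

By (F2), any $j$ tests produce at most $C(jH)^n$ patterns of passes and failures among the pieces. The finite part of the memory only affects $C$.

*Step 3: packing.* We follow the sampling argument of Dudley [14]. Draw a random test as follows: $k$ is uniform on $\{t+2,\dots,K\}$, then $v\in A^{k-1-t}$ has law $p_{t+1}$, and $c$ and $u$ are uniform.

Let $\operatorname{dist}(s,s')$ be the quantity to be bounded in the lemma. By (4), exactly one of $s$ and $s'$ passes the test with probability
$$\mathbb E\,|w_s-w_{s'}|\ \ge\ \frac{\operatorname{dist}(s,s')}{KJM}.$$
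Take a maximal set of pieces at pairwise distances greater than $\delta/2$. Let $N$ be its size, and let $\rho=\delta/(2KJM)$.

If $N\ge2$, draw $j=\lceil2\rho^{-1}\log N\rceil\le3\rho^{-1}\log N$ independent tests. The expected number of pairs that no test separates is at most $\binom N2e^{-\rho j}<1$. So some choice of tests separates all pairs, and Step 2 gives
$$N\le C\big(3H\rho^{-1}\log N\big)^n .$$
Since $(\log N)^n\le CN^{1/(n+1)}$, we obtain
$$N\le C(H/\rho)^{n+1}\le CK^C(M/\delta)^{n+1}.$$
Assign each piece to a nearest element of the maximal set. The resulting classes have diameter at most $\delta$. $\blacksquare$

## Appendix C. Proof of Proposition 1

We may assume that $\min\{k,1/\varepsilon\}$ is large. Put $j=\lfloor k/2\rfloor-1$ and $\beta=\varepsilon+1/j$. In the true system, no colour is shown during $i$ given consecutive steps with probability
$$\operatorname{vol}\{(z,v)\in[0,1)^2:z+iv<1\}=1/(2i).$$

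Since $\lambda$ is invariant, $\Gamma_W$ is stationary. Let $(W_t)_{t\in\mathbb Z}$ be its two-sided state sequence. The pair $(W_0,W_1)$ has the same law as the pair of blocks that contain $x_0$ and $x_1$.

*The state must know the colour.* Let $\mathcal E$ be the event that a colour is shown during $[-j,-1]$, a colour is shown during $[2,j+1]$, and all colours shown during $[-j,j+1]$ agree. This event involves at most $k$ consecutive outputs. Its probability is at least $1-1/j$ for the system, hence at least $1-\beta$ for the chain.

For the chain, let $C_t^-$ be the last colour shown before time $t$ and $C_t^+$ the first shown after time $t$, with value $0$ if there is none. They are independent given $W_t$. Let $\chi(w)\in\{\pm1\}$ be the more likely nonzero value of $C_t^+$ given $W_t=w$. By stationarity it does not depend on $t$. For $t=0,1$, conditional independence gives
$$\mathbb P\big(C_t^+=\chi(W_t)\big)\ge\mathbb P(C_t^-=C_t^+\ne0)\ge\mathbb P(\mathcal E)\ge1-\beta .$$
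Call a pair $(w,w')$ *bad* if $\chi(w)\ne\chi(w')$, or if the label of $w$ shows the colour $-\chi(w)$. If $\mathcal E$ holds and $C_t^+=\chi(W_t)$ for $t=0,1$, then $(W_0,W_1)$ is not bad. So $(W_0,W_1)$ is bad with probability at most $3\beta$. The same bound holds for the blocks of $(x_t,x_{t+1})$ in the true system, at every time $t$.

*Short windows do not know the colour.* Let $\ell\ge1$. In the true system, consider the event that no colour is shown during $[-\ell,\ell]$ and some colour is shown during $[\ell+1,3\ell+1]$. Its probability is
$$\frac1{2(2\ell+1)}-\frac1{2(4\ell+2)}\ge\frac1{12\ell}.$$
A block whose window is not contained in $[-\ell,\ell]$ prescribes more than $\ell$ independent fair digits, so it has measure at most $2^{-\ell}$. Remove the points $x_0$ in such blocks. The remaining event $\mathcal H$ has probability at least $1/(12\ell)-|W|2^{-\ell}$.

Up to a null set, the reflection $c\mapsto1-c$ preserves $\lambda$ and $\mathcal H$ and flips the colour. On $\mathcal H$ it does not change the block of $x_0$. Hence, on half of $\mathcal H$, the value of $\chi$ at this block is the wrong colour. A bad pair then occurs at one of the times $0,\dots,3\ell+1$, of which there are at most $5\ell$. Therefore
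$$\frac12\Big(\frac1{12\ell}-|W|2^{-\ell}\Big)\le15\beta\ell .$$
Taking $\ell=\lfloor(720\beta)^{-1/2}\rfloor$ gives $|W|\ge2^\ell/(24\ell)$, which proves the claim. $\blacksquare$

## Appendix D. Proof of Proposition 2

The state is $(\alpha,\xi,\zeta,z,c)\in(\mathbb R^\ell)^3\times\mathbb R^2$. Initially, $\alpha$ and $\xi$ are independent and uniform on $[0,1)^\ell$, $\zeta=\xi/2$, and $z=c=0$. The clock $c$ increases by one at each step. Write $\operatorname{dig}(x)=\mathbf 1_{\{x\ge1/2\}}$, coordinatewise. There are two phases, and the output also shows the phase.

- While $c<m$, output $\operatorname{dig}(\alpha)$ and apply
$$(\alpha,\zeta,z)\mapsto\big(2\alpha-\operatorname{dig}(\alpha),\ \zeta/2,\ z+\langle\operatorname{dig}(\alpha),\zeta\rangle/\ell\big).$$
- While $c\ge m$, output $\operatorname{dig}(\xi,z)$ and apply $(\xi,z)\mapsto2(\xi,z)-\operatorname{dig}(\xi,z)$.

The other coordinates stay fixed. This system is polyhedral, and $D$ and $|A|$ depend only on $\ell$. The coarser output hides the digit of $z$ unless $c\ge2m-4$.

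Let $a/2^m$ and $b/2^m$ be the truncations of $\alpha_0$ and $\xi_0$ to $m$ binary digits. The first $m$ outputs encode the integer vector $a$, and $z_m=\langle a,\xi_0\rangle/(\ell2^m)\in[0,1)$. The next $m$ outputs encode $b$ and the $m$-digit truncation $\bar z$ of $z_m$. Thus
$$\big|\bar z-\langle a,b\rangle/(\ell4^m)\big|\le2^{-m}.\tag{5}$$

*Information.* Every word of length $2m$ has probability at most $2^{-2\ell m}$. Apply Lemma 1 with the laws under which all displayed digits are independent and fair. There are $2\ell m+m$ displayed digits for the fine output, and $2\ell m+4$ for the coarse one. This gives both bounds on $I_k^{2\eta}$.

*Size.* We use a discrepancy argument, as for the inner product function [21]. It suffices to treat the coarse output. Put $Q=16\ell2^m$, and define on well-formed words
$$\chi=\exp\big(2\pi i\,(2^{m-4}\bar z-\langle a,b\rangle/Q)\big).$$
This depends only on $a$, $b$ and the last four digits of $\bar z$. By (5), $\operatorname{Re}\chi\ge\cos(\pi/8)$ for the true system.

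Let $\Gamma$ have $N$ states and $\mathsf{TV}_{2m}\le1/4$. Put $\kappa=10\cdot2^{-\ell m}$. Call $a$ *light* if the first half of the output of $\Gamma$ encodes it with probability at most $\kappa$. Define light $b$ in the same way from the second half. At most a tenth of the values of $a$, or of $b$, are not light. Set $\chi$ to zero unless the word is well formed and $a$ and $b$ are both light. Then
$$|\mathbb E_q\chi|\ge0.8\cos(\pi/8)-2\,\mathsf{TV}_{2m}>1/5 .$$

Now condition on the state $s$ of $\Gamma$ at time $m$, and let $\pi_s>0$ be its probability. Its contribution to $\mathbb E_q\chi$ is
$$\sum_{a,b}x_s(a)\,y_s(b)\,e^{-2\pi i\langle a,b\rangle/Q},$$
where the sum is over light $a$ and $b$. Here $x_s(a)$ is the joint probability of $a$ and $s$, and $|y_s(b)|$ is at most the probability of $b$ given $s$. Hence $\|x_s\|_\infty\le\kappa$, $\|x_s\|_1\le\pi_s$, $\|y_s\|_\infty\le\kappa/\pi_s$ and $\|y_s\|_1\le1$. It follows that $\|x_s\|_2\|y_s\|_2\le\kappa$.

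The matrix $(e^{-2\pi i\langle a,b\rangle/Q})$ is a submatrix of the Fourier matrix of $(\mathbb Z/Q)^\ell$, so its operator norm is at most $Q^{\ell/2}$. Summing over the states gives $1/5\le N\kappa Q^{\ell/2}$, which is the claimed bound. $\blacksquare$
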